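# On the closedness hypothesis in Kuhn–Tucker conditions for generic multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a directionally differentiable multiobjective problem, the generalized Abadie qualification (or, for differentiable objectives, the generalized Guignard qualification) gives positive multipliers at a Pareto minimum provided that certain cones are closed. We ask whether this proviso matters for typical problems. We consider convex composite problems with fixed semialgebraic outer functions, those of the constraints satisfying the Slater condition, and with generic smooth inner data. With at most four objectives, the closedness hypothesis can be deleted at every local Pareto minimum. With five or more, it cannot: for every nonpolyhedral cone constraint of this class there is an open set of counterexamples in a suitable number of variables. Both facts follow from sharp dimension bounds for three exceptional sets. Under the ordinary Abadie qualification, closedness is generically superfluous for any number of objectives.

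**Keywords.** Multiobjective optimization, generalized Guignard qualification, positive multipliers, closed cones, generic properties, semialgebraic sets, parabolic regularity.

**Mathematics Subject Classification.** 90C29, 90C46, 90C31.

## 1. Introduction

A multiplier rule for a Pareto minimum involves every objective only when all the objective multipliers are positive. Maeda [11] obtained such multipliers for differentiable problems under his generalized Guignard qualification, and Preda and Chiţescu [15] stated a directionally differentiable version.

Giorgi, Jiménez and Novo [6, Ex. 4.2] disproved that version by minimizing two linear functions over a circular cone. Using an alternative theorem of Ishizuka [9], they restored the rule under an additional hypothesis: the cones $D_1,\dots,D_p$, one for each objective, must be closed [6, Ths. 4.3 and 4.6]. Their example depends on several exact coincidences. This suggests the following question. *Can the need for closedness survive all small perturbations of a problem, and if so, how many objectives does this take?*

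For one objective, such pathologies are known to be exceptional. Pataki [13] gives criteria for a linear image of a cone to be closed, and Borwein and Moors [3] prove that it is closed for generic linear maps. For the semidefinite cone, Jiang and Sturmfels [10] show that the exceptions have codimension one. Strict complementarity and regularity are generic by Pataki and Tunçel [14] and Drusvyatskiy, Ioffe and Lewis [5].

These results do not settle the question. A problem with $p$ objectives contains $(p-1)$-parameter families of scalar problems, so a perturbation may only move a degenerate point along the Pareto set. The use of transversality for Pareto sets goes back to Smale [17]. Hamada, Hayano and Teramoto [8] classify the classical qualifications in generic four-parameter families of smooth equalities and inequalities, where the multiplier cones are always closed. Work on weakest qualifications, such as Stein and Volk [18], concerns an individual feasible set.

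We answer the question for convex composite problems with semialgebraic outer functions, a class that includes second-order cone and semidefinite constraints. Under the assumptions of Section 2, generic problems satisfy the following bounds.

| Set of points | Dimension at most | Empty for |
|---|---|---|
| Some cone $D_i$ is not closed | $p-3$ | $p\le2$ |
| The primal Kuhn–Tucker condition holds, but there are no positive multipliers | $p-4$ | $p\le3$ |
| The same happens at a local Pareto minimum satisfying the generalized Guignard qualification | $p-5$ | $p\le4$ |

If one constraint is given by a nonpolyhedral cone, all three bounds are attained on an open set of problems in a suitable number of variables. The first bound is the expected nonlinear counterpart of the results quoted above, and the second follows quickly from it. The main contributions are the third bound and the stable counterexamples. The third bound requires second-order analysis, although the multiplier rule is of first order.

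Section 2 fixes the setting. Section 3 treats scalar problems, Section 4 derives the generic optimality conditions, and Section 5 constructs the counterexamples.

## 2. Notations and preliminaries

We write cl, co, lin, aff, ri and rb for closure, convex hull, linear hull, affine hull, relative interior and relative boundary. The contingent cone to $X$ at $x_0$ is $T(X,x_0)$, and $D^*=\{v:\langle \xi,v\rangle\le0\ \forall\xi\in D\}$. The tangent and normal cones to a convex set $K$ at $y$ are $T_K(y)$ and $N_K(y)$.

For $p\ge2$, consider
$$
\text{(MOP)}\qquad \operatorname{Min}\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n: g(x)\le0,\ h(x)=0\},
$$
where $h$ has $r\ge0$ components and
$$
f_i=u_i+\phi_i\circ F_i\quad(i=1,\dots,p),\qquad g_j=\psi_j\circ G_j\quad(j=1,\dots,m).
$$
Throughout, the *outer functions* $\phi_i,\psi_j$ are fixed real-valued convex semialgebraic functions on Euclidean spaces, with $\inf\psi_j<0$. Taking $\phi_i=0$ gives a smooth objective. Taking for $\psi_j$ the identity of $\mathbb R$, the function $(t,w)\mapsto t+\|w\|$, or the largest eigenvalue gives a smooth, a second-order cone, or a semidefinite constraint.

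The *data* $P=((u_i),(F_i),(G_j),h)$ range over all $C^\infty$ maps on $\mathbb R^n$, with the Whitney $C^\infty$ topology. This is a Baire space. A property holds for *generic* data if it holds on a countable intersection of dense open sets.

All $f_i,g_j$ are Hadamard directionally differentiable with convex derivatives $Df_i(x,\cdot)$, $Dg_j(x,\cdot)$. These derivatives are the support functions of the Dini subdifferentials
$$
\partial_Df_i(x)=\nabla u_i(x)+\nabla F_i(x)^T\partial\phi_i(F_i(x)),\qquad \partial_Dg_j(x)=\nabla G_j(x)^T\partial\psi_j(G_j(x)).
$$

Given $x_0\in S$, let $J_0=\{j:g_j(x_0)=0\}$. As in [6], put
$$
S^0=\{x\in S:f(x)\le f(x_0)\},\qquad S^i=\{x\in S:f_j(x)\le f_j(x_0)\ \forall j\ne i\},
$$
$$
D_i=\sum_{j\ne i}\mathbb R_+\partial_Df_j(x_0)+\sum_{j\in J_0}\mathbb R_+\partial_Dg_j(x_0)+\operatorname{lin}\{\nabla h_1(x_0),\dots,\nabla h_r(x_0)\}.
$$
In $D_0$ no objective is omitted. The linearized cone of $S^i$ is $C(S^i)=D_i^*$, for $i=0,\dots,p$.

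The point $x_0$ is a *local Pareto minimum* if $f$ is constant on $S^0$ near $x_0$. It is then a local minimum of each $f_i$ on $S^i$. It is a *strict* local Pareto minimum if it is isolated in $S^0$.

**Definition 2.1.** We use the following conditions at $x_0\in S$.

- Abadie qualification (ACQ): $C(S^0)=T(S^0,x_0)$.
- Generalized Abadie qualification (GACQ): $C(S^0)=\bigcap_{i=1}^pT(S^i,x_0)$.
- Generalized Guignard qualification (GGCQ): $C(S^0)=\bigcap_{i=1}^p\operatorname{cl}\operatorname{co}T(S^i,x_0)$.
- Primal Kuhn–Tucker condition (KT): $Df(x_0,v)=0$ for all $v\in C(S^0)$.
- Positive multipliers (PM): there are $\lambda_i>0$, $\mu_j\ge0$, $\nu_k\in\mathbb R$ with
$$
0\in\sum_{i=1}^p\lambda_i\partial_Df_i(x_0)+\sum_{j\in J_0}\mu_j\partial_Dg_j(x_0)+\sum_{k=1}^r\nu_k\nabla h_k(x_0).
$$

In our class $T(S^i,x_0)\subset C(S^i)$ always holds, so ACQ $\Rightarrow$ GACQ $\Rightarrow$ GGCQ. A local Pareto minimum satisfies (KT) if GACQ holds, or if GGCQ holds and $f$ is Fréchet differentiable there [6, Ths. 4.1 and 4.2].

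**Lemma 2.1.** *(KT) holds if and only if $0\in\partial_Df_i(x_0)+\operatorname{cl}D_i$ for $i=1,\dots,p$. (PM) holds if and only if $0\in\partial_Df_i(x_0)+D_i$ for $i=1,\dots,p$.*

*Proof.* (KT) says that $Df_i(x_0,\cdot)\ge0$ on $D_i^*$ for each $i$, so the first assertion follows by separation. For the second, divide the relation in (PM) by $\lambda_i$. Conversely, add the $p$ inclusions and use the convexity of the subdifferentials. $\square$

**Definition 2.2.** The *exceptional sets* $E_1\supset E_2\supset E_3$ are as follows.

- $E_1$ consists of the feasible points where one of $D_1,\dots,D_p$ is not closed.
- $E_2$ consists of the feasible points where (KT) holds and (PM) fails.
- $E_3$ consists of the local Pareto minima in $E_2$ where GGCQ holds.

We write $\dim E_k\le d$ if $E_k$ lies in a finite union of smooth submanifolds of dimension at most $d$. For $d<0$ this means $E_k=\emptyset$.

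We shall use three groups of standard facts.

**(S) Semialgebraic sets** [1]. Sets defined from semialgebraic sets by first-order formulas, or by conditions on the dimension of fibres, are semialgebraic. This covers all the sets whose dimension is counted in Section 3. A nonempty semialgebraic set $A\subset\mathbb R^q$ is a finite union of connected smooth submanifolds, $\dim(\operatorname{cl}A\setminus A)<\dim A$, and the boundary of $A$ has dimension less than $q$. Semialgebraic maps do not increase dimension. A set fibred over a base of dimension $\alpha$, with fibres of dimension $\beta$, has dimension $\alpha+\beta$. A semialgebraic function on $\mathbb R^q$ is $C^\infty$ outside a closed semialgebraic set of dimension less than $q$.

**(T) Transversality** [7, Ch. II, Ths. 4.9 and 4.13]. The 2-jet $j^2P(x)$ is the list of derivatives of orders $0,1,2$ of $P$ at $x$. If $A$ is a semialgebraic set of 2-jets of codimension at least $c$, then generically $\dim\{x:j^2P(x)\in A\}\le n-c$. If $A$ is a semialgebraic set of $l$-tuples of 2-jets of codimension greater than $ln$, then generically no $l$ distinct points have their tuple of jets in $A$.

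**(R) Robinson's theorem** [16], [2, Sect. 2.3]. Let $\Gamma$ be $C^1$, let $K$ be closed and convex, and put $y=\Gamma(x_0)\in K$ and $B=\nabla\Gamma(x_0)$. If $N_K(y)\cap\ker B^T=\{0\}$, then $T(\Gamma^{-1}(K),x_0)=B^{-1}(T_K(y))$, and the system $\Gamma(x)+b\in K$ has solutions tending to $x_0$ as $b\to0$.

## 3. Nonclosed multiplier cones in scalar problems

In this section $K\subset\mathbb R^q$ is a nonempty closed convex semialgebraic set. For $y\in K$ and $\zeta\in N_K(y)$, let $C_K(y,\zeta)=T_K(y)\cap\zeta^\perp$. For $d\in C_K(y,\zeta)$, put
$$
\sigma(y,\zeta,d)=\liminf_{\substack{t\to0^+,\ d'\to d\\ y+td'\in K}}\frac{-\langle\zeta,d'\rangle}{t}\in[0,+\infty],
$$
$$
\Omega(y,d)=\{\omega:\operatorname{dist}(y+td+t^2\omega,K)=o(t^2)\text{ as }t\to0^+\}.
$$
The set $\Omega(y,d)$ is convex.

**Definition 3.1.** The triple $(y,\zeta,d)$ is *regular* if $\sigma(y,\zeta,d)=+\infty$, or if some $\omega\in\Omega(y,d)$ satisfies $-\langle\zeta,\omega\rangle\le\sigma(y,\zeta,d)$.

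This is a directional form of parabolic regularity [12]. We do not assume it for $K$. We show instead that, at every base point, it holds for almost all pairs $(\zeta,d)$.

**Lemma 3.1.** *Let $\theta:\mathbb R^q\times(0,1)\to\mathbb R$ be semialgebraic, with $\theta$ and $\nabla_z\theta$ continuous. For all $z$ outside a semialgebraic set of dimension less than $q$, the limit of $\theta(z',t)$ as $(z',t)\to(z,0^+)$ exists in $[-\infty,+\infty]$. Moreover, if this limit is finite, then $\nabla_z\theta(z,t)$ has a finite limit as $t\to0^+$.*

*Proof.* Let $A$ be the graph of $\theta/(1+|\theta|)$, which has dimension $q+1$. By continuity, the cluster values of this function at $(z,0^+)$ form an interval $I_z$. The sets $\{(z,0)\}\times I_z$ lie in $\operatorname{cl}A\setminus A$, which has dimension at most $q$. Hence $I_z$ is a point for all $z$ outside a set of dimension less than $q$. The same argument applies to each $\partial\theta/\partial z_j$.

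Let $W$ be the set of $z$ at which $\theta$ has a finite limit and $\partial\theta/\partial z_j$ has limit $+\infty$. Suppose that $W$ contains a segment $[z',z'']$, $z'\neq z''$, parallel to the $j$th axis. By compactness, $\partial\theta/\partial z_j\to+\infty$ uniformly on it. Then $|\theta(z'',t)-\theta(z',t)|\to\infty$, a contradiction. So $W$ has empty interior, and $\dim W<q$. The limit $-\infty$ is treated in the same way. $\square$

**Proposition 3.1.** *For every $y\in K$, the set of pairs $(\zeta,d)$ with $\zeta\in N_K(y)$ and $d\in C_K(y,\zeta)$ has dimension $q$. The pairs for which $(y,\zeta,d)$ is not regular form a set of dimension at most $q-1$.*

*Proof.* Put $T=T_K(y)$ and $K_t=(K-y)/t\subset T$, and let $\Pi$ denote metric projection. By Moreau's decomposition, $(\zeta,d)\mapsto z=\zeta+d$ is a semialgebraic bijection onto $\mathbb R^q$, and $d=\Pi_Tz$. This proves the first assertion.

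Lemma 3.1 applies to
$$
\theta(z,t)=\frac{\operatorname{dist}^2(z,K_t)-\operatorname{dist}^2(z,T)}{2t}\ge0,\qquad \nabla_z\theta(z,t)=\frac{\Pi_Tz-\Pi_{K_t}z}{t}.
$$
Let $z=\zeta+d$ lie outside its exceptional set, and suppose that $\sigma=\sigma(y,\zeta,d)$ is finite. Choose $t_k\to0^+$ and $d_k\to d$ with $d_k\in K_{t_k}$ and $-\langle\zeta,d_k\rangle/t_k\to\sigma$.

For $z_k=\zeta+d_k$ we have $\operatorname{dist}(z_k,K_{t_k})\le\|\zeta\|$. For every $w\in T$,
$$
\|z_k-w\|^2\ge\|\zeta\|^2+2\langle\zeta,d_k-w\rangle\ge\|\zeta\|^2+2\langle\zeta,d_k\rangle .
$$
Thus $\theta(z_k,t_k)\le-\langle\zeta,d_k\rangle/t_k$, and the limit of $\theta$ at $(z,0^+)$ lies in $[0,\sigma]$.

By Lemma 3.1, $\omega_t=(\Pi_{K_t}z-d)/t$ converges to some $\omega$. Since $y+td+t^2\omega_t\in K$, we have $\omega\in\Omega(y,d)$. Finally,
$$
\theta(z,t)=\frac{\|\zeta-t\omega_t\|^2-\|\zeta\|^2}{2t}\ge-\langle\zeta,\omega_t\rangle,
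$$
and letting $t\to0^+$ gives $-\langle\zeta,\omega\rangle\le\sigma$. $\square$

Call a pair $(y,\zeta)$ with $\zeta\in\operatorname{rb}N_K(y)$ *ordinary* if

- $C_K(y,\zeta)$ is a closed half-space of its linear hull, and
- the $d\in C_K(y,\zeta)$ for which $(y,\zeta,d)$ is not regular form a set of dimension less than $\dim C_K(y,\zeta)$.

Let $\mathcal N_0$ be the set of pairs $(y,\zeta)$ with $y\in K$, $\zeta\in N_K(y)$ and $\|\zeta\|=1$. Let $\mathcal N_1\subset\mathcal N_0$ be defined by $\zeta\in\operatorname{rb}N_K(y)$, and let $\mathcal N_2$ consist of the pairs of $\mathcal N_1$ that are not ordinary.

**Lemma 3.2.** *For $k=0,1,2$ we have $\dim\mathcal N_k\le q-1-k$. Consequently,*
$$
\Sigma_k=\{(y,B)\in\mathbb R^q\times\mathbb R^{q\times n}:B^T\zeta=0\text{ for some }\zeta\text{ with }(y,\zeta)\in\mathcal N_k\}
$$
*has codimension at least $n+1+k$.*

*Proof.* The cone $N_K(y)$ is orthogonal to every submanifold of $K$ through $y$. Hence the points with $\dim N_K(y)=\nu$ form a set of dimension at most $q-\nu$. Fix such a point and put $V=\operatorname{lin}N_K(y)$. The set $\operatorname{rb}N_K(y)$ has dimension at most $\nu-1$.

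For $\zeta\in\operatorname{rb}N_K(y)$ we have $C_K(y,\zeta)=V^\perp+C'$, where $C'\subset V$ is a pointed cone. It is nonzero by the supporting hyperplane theorem. We apply Proposition 3.1 in two cases.

- If $C'$ is not a ray, then $\dim C_K(y,\zeta)\ge q-\nu+2$. Such $\zeta$ form a set of dimension at most $q-(q-\nu+2)=\nu-2$.
- If $C'$ is a ray and $(y,\zeta)$ is not ordinary, the nonregular $d$ fill a set of dimension $q-\nu+1$. Such $\zeta$ form a set of dimension at most $(q-1)-(q-\nu+1)=\nu-2$.

All these sets of vectors $\zeta$ are invariant under positive scaling. So the fibre of $\mathcal N_k$ over $y$ is empty or has dimension at most $\nu-1-k$, which proves the first assertion. The second follows because $B^T\zeta=0$ imposes $n$ independent linear conditions on $B$. $\square$

Now let $\Gamma$ and $\varphi$ be of class $C^2$ near $x_0\in\mathbb R^n$, with values in $\mathbb R^q$ and $\mathbb R$, and suppose that $x_0\in X=\Gamma^{-1}(K)$. Write
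$$
y=\Gamma(x_0),\quad B=\nabla\Gamma(x_0),\quad H=\nabla^2\Gamma(x_0),\quad a=\nabla\varphi(x_0),
$$
$$
D=B^TN_K(y),\qquad \Lambda=\{\zeta\in N_K(y):\|\zeta\|=1,\ B^T\zeta=0\}.
$$
Note that $T(X,x_0)\subset D^*=B^{-1}(T_K(y))$.

The next lemma produces an equation on $H$ from two opposite second-order inequalities. Its separation argument is the usual one for second-order necessary conditions [4], [2, Sect. 3.2].

**Lemma 3.3.** *Let $x_0$ be a local minimum of $\varphi$ on $X$ with $-a\notin D$. Let $v\in T(X,x_0)$ satisfy $\langle a,v\rangle=0$. Suppose that $\Lambda$ is nonempty and contains no two opposite vectors, and that $(y,\zeta,Bv)$ is regular for every $\zeta\in\Lambda$. Then $\eta=\frac12H(v,v)$ is a boundary point of*
$$
\mathcal M=\{\eta'\in\mathbb R^q:\langle\zeta,\eta'\rangle+\sigma(y,\zeta,Bv)\le0\ \ \forall\zeta\in\Lambda\}.
$$

*Proof.* Put $d=Bv$ and $\Omega=\Omega(y,d)$. Take $x_0+t_kv_k\in X$ with $t_k\to0^+$ and $v_k\to v$. Then $\Gamma(x_0+t_kv_k)=y+t_kd_k$, where $d_k=Bv_k+t_k\eta+o(t_k)$. Hence $\sigma(y,\zeta,d)\le-\langle\zeta,\eta\rangle$ for all $\zeta\in\Lambda$. Thus $\eta\in\mathcal M$, and regularity gives $\Omega\ne\emptyset$.

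Let $\mathcal R$ be the convex set $\{\varepsilon(\bar y-y):\varepsilon>0,\ \bar y\in\operatorname{ri}K\}$. We claim that no $w\in\mathbb R^n$ satisfies
$$
\langle a,w\rangle+\tfrac12\nabla^2\varphi(x_0)(v,v)<0,\qquad Bw+\eta\in\Omega+\mathcal R. \tag{1}
$$
Suppose that $w$ does, with $Bw+\eta=\omega+\varepsilon(\bar y-y)$. Let $L$ be the subspace parallel to $\operatorname{aff}K$, and let $\pi$ be the orthogonal projection onto $L^\perp$. Since $L^\perp\subset N_K(y)$ and $\Lambda$ contains no opposite vectors, $\pi B$ maps onto $L^\perp$. The vectors $d$, $\omega$ and $\bar y-y$ lie in $L$, so
$$
\pi\big(\Gamma(x_0+tv+t^2w)-y\big)=o(t^2).
$$
The implicit function theorem gives points $x(t)=x_0+tv+t^2w+o(t^2)$ with $\Gamma(x(t))\in\operatorname{aff}K$.

Choose $y(t)\in K$ with $y(t)=y+td+t^2\omega+o(t^2)$. Then
$$
\Gamma(x(t))=(1-\varepsilon t^2)\,y(t)+\varepsilon t^2\,\bar y(t),
$$
where $\bar y(t)\in\operatorname{aff}K$ and $\bar y(t)\to\bar y\in\operatorname{ri}K$. For small $t>0$ we therefore have $x(t)\in X$ and $\varphi(x(t))<\varphi(x_0)$. This contradiction proves the claim.

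Separation applied to (1) gives $(\lambda,\zeta)\ne0$, with $\lambda\ge0$, such that
$$
\lambda\big(\langle a,w\rangle+\tfrac12\nabla^2\varphi(x_0)(v,v)\big)+\langle\zeta,Bw+\eta-\omega-\rho\rangle\ge0
$$
for all $w\in\mathbb R^n$, $\omega\in\Omega$ and $\rho\in\mathcal R$. It follows that $\lambda a+B^T\zeta=0$ and $\zeta\in N_K(y)$. Since $-a\notin D$, we have $\lambda=0$, and we may assume $\zeta\in\Lambda$.

Letting $\rho\to0$ gives $\langle\zeta,\eta-\omega\rangle\ge0$ for all $\omega\in\Omega$. By regularity, $\langle\zeta,\eta\rangle+\sigma(y,\zeta,d)\ge0$. Hence $\eta+t\zeta\notin\mathcal M$ for all $t>0$. $\square$

**Theorem 3.1.**

*(a) If $D$ is not closed, then $\emptyset\ne\Lambda\subset\operatorname{rb}N_K(y)$. In particular, $(y,B)\in\Sigma_1$.*

*(b) There is a semialgebraic set $\Sigma$ of codimension at least $n+4$ in the space of quadruples $(y,B,H,a)$, depending only on $K$ and $n$, with the following property. If $x_0$ is a local minimum of $\varphi$ on $X$, $x_0$ is not isolated in $X$, and $-a\in\operatorname{cl}D\setminus D$, then $(y,B,H,a)\in\Sigma$.*

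*Proof.* (a) If $\Lambda=\emptyset$, then $\|B^T\zeta\|\ge c\|\zeta\|$ on $N_K(y)$ for some $c>0$, so $D$ is closed. If some $\zeta\in\Lambda$ lies in $\operatorname{ri}N_K(y)$, then $D=B^T(N_K(y)+\mathbb R\zeta)=B^T\operatorname{lin}N_K(y)$ is closed as well.

(b) For fixed $(y,B)$, the condition $-a\in\operatorname{cl}D\setminus D$ confines $a$ to a set of codimension at least one. We cover the quadruples in question by four semialgebraic sets.

*Case 1: $(y,B)\in\Sigma_2$.* By Lemma 3.2, the codimension is at least $(n+3)+1$.

From now on, $(y,\zeta)$ is ordinary for every $\zeta\in\Lambda$. For such a $\zeta$, the range of $B$ lies in $\zeta^\perp$, so $D^*=B^{-1}(C_K(y,\zeta))$. Thus $D^*$ is either the subspace
$$
Y=B^{-1}(\operatorname{lin}C_K(y,\zeta))
$$
or a half-space of $Y$. Since $\operatorname{ri}\operatorname{cl}D\subset D$ and $D$ is not closed, the first alternative is impossible. Therefore $Y=\operatorname{lin}D^*$ depends only on $(y,B)$, and
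$$
-a\in\operatorname{rb}\operatorname{cl}D=Y^\perp. \tag{2}
$$
Moreover, $\Lambda$ contains no opposite vectors $\pm\zeta$. Otherwise $T_K(y)=C_K(y,\zeta)$ would be polyhedral, and so would $N_K(y)$ and $D$.

*Case 2: $\dim Y\ge2$.* By (a) and (2), the codimension is at least $(n+2)+2$.

In the remaining cases $D^*=\mathbb R_+v$ for a unit vector $v$ determined by $(y,B)$.

*Case 3: $(y,\zeta,Bv)$ is not regular for some $\zeta\in\Lambda$.* Fix an ordinary pair $(y,\zeta)\in\mathcal N_1$ and put $L=\operatorname{lin}C_K(y,\zeta)\subset\zeta^\perp$. The matrices with $B^T\zeta=0$ are the sums $B_1+B_2$ of arbitrary linear maps
$$
B_1:\mathbb R^n\to L,\qquad B_2:\mathbb R^n\to\zeta^\perp\cap L^\perp.
$$
As $Y=\ker B_2$, the map $B_2$ determines $v$ up to sign. For either sign, $B_1\mapsto B_1v=Bv$ is a linear surjection onto $L$, and the nonregular directions have positive codimension in $L$.

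The matrices in question therefore form a set of dimension at most $qn-n-1$. Since $\dim\mathcal N_1\le q-2$, the pairs $(y,B)$ of this case have codimension at least $n+3$. The condition on $a$ adds one.

*Case 4: all these triples are regular.* Since $x_0$ is not isolated, $\{0\}\ne T(X,x_0)\subset\mathbb R_+v$, so $v\in T(X,x_0)$. By (2), $\langle a,v\rangle=0$. Lemma 3.3 places $\frac12H(v,v)$ on the boundary of the semialgebraic set $\mathcal M$, which depends only on $(y,B)$. The linear map $H\mapsto H(v,v)$ is onto $\mathbb R^q$, so this confines $H$ to a set of positive codimension. The conditions on $(y,B)$, $a$ and $H$ together have codimension at least $(n+2)+1+1$. $\square$

## 4. Optimality conditions for generic problems

We return to (MOP), with $n$, $p$, $m$, $r$ and the outer functions fixed.

**Theorem 4.1.** *For generic data,*
$$
\dim E_1\le p-3,\qquad \dim E_2\le p-4,\qquad \dim E_3\le p-5 .
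$$

*Proof.* For $i\in\{1,\dots,p\}$ and $\tau=(\tau_j)_{j\ne i}\in\mathbb R^{p-1}$, put
$$
K=\prod_{j\ne i}\operatorname{epi}\phi_j\times\prod_{j=1}^m\{\psi_j\le0\}\times\{0\}^r,\qquad
\Gamma_\tau=\big((F_j,\tau_j-u_j)_{j\ne i},G_1,\dots,G_m,h\big). \tag{3}
$$
If $x_0\in S$ and $\tau_j=f_j(x_0)$, then $S^i=\Gamma_\tau^{-1}(K)$. The normal cone to $\operatorname{epi}\phi_j$ at $(w,\phi_j(w))$ is $\mathbb R_+(\partial\phi_j(w)\times\{-1\})$. Since $\inf\psi_j<0$, the normal cone to $\{\psi_j\le0\}$ at a zero $w$ of $\psi_j$ is $\mathbb R_+\partial\psi_j(w)$. Thus $D_i$ is the cone $D$ of Section 3.

For fixed $\tau$, the jet $(y,B,H)$ of $\Gamma_\tau$ and the jets of $F_i$ and $u_i$ form a system of affine coordinates for $j^2P(x_0)$. We claim that if $x_0\in E_k$, then for some $i$ these coordinates lie in a fixed semialgebraic set of codimension at least $n+1+k$.

For $k=1$, this follows from Theorem 3.1(a) and Lemma 3.2.

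For $k=2$, Lemma 2.1 gives an index $i$ such that, with $A=\nabla F_i(x_0)^T\partial\phi_i(F_i(x_0))$,
$$
-\nabla u_i(x_0)\in(A+\operatorname{cl}D_i)\setminus(A+D_i)\subset\operatorname{cl}(A+D_i)\setminus(A+D_i). \tag{4}
$$
Then $D_i$ is not closed, so $(y,B)\in\Sigma_1$. The last set in (4) has dimension less than $n$ and does not depend on the jet of $u_i$. The total codimension is at least $n+3$.

For $k=3$, keep the same index $i$. Let $\Delta_i$ be a closed semialgebraic set of positive codimension outside which $\phi_i$ is smooth. If $F_i(x_0)\in\Delta_i$, this additional condition raises the preceding count to $n+4$.

Otherwise $f_i$ is smooth near $x_0$, and $a=\nabla f_i(x_0)$ satisfies $-a\in\operatorname{cl}D_i\setminus D_i$. Thus $-a$ is a boundary point of $\operatorname{cl}D_i$, and some nonzero $v\in D_i^*$ satisfies $\langle a,v\rangle=0$. By GGCQ,
$$
v\in C(S^0)\subset\operatorname{cl}\operatorname{co}T(S^i,x_0),
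$$
so $x_0$ is not isolated in $S^i$. As $x_0$ is a local minimum of $f_i$ on $S^i$, Theorem 3.1(b) gives $(y,B,H,a)\in\Sigma$. For a fixed jet of $F_i$, the vector $a$ is a translate of $\nabla u_i(x_0)$. The codimension is therefore again at least $n+4$, and the claim is proved.

Taking the union over $\tau\in\mathbb R^{p-1}$ lowers the codimension by at most $p-1$. Hence, for $x_0\in E_k$, the jet $j^2P(x_0)$ lies in a semialgebraic set of codimension at least $n-(p-2-k)$, which is independent of $P$. The result follows from (T). $\square$

**Corollary 4.1.** *Let $p\le4$. For generic data, positive multipliers exist at every local Pareto minimum at which either GACQ holds, or GGCQ holds and $f$ is Fréchet differentiable.*

*Proof.* Such a point satisfies GGCQ and (KT). If (PM) failed, it would belong to $E_3$, which is empty. $\square$

Thus, for generic problems of our class with at most four objectives, [6, Th. 4.3] holds without its closedness hypothesis. Under ACQ, which is satisfied in [6, Ex. 4.2], the number of objectives plays no role.

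**Theorem 4.2.** *For every $p\ge2$ and generic data, all local Pareto minima are strict, and those satisfying ACQ have positive multipliers.*

*Proof.* Define $K$ and $\Gamma_\tau$ as in (3), but with no objective omitted, so that $\tau\in\mathbb R^p$. If $x$ is a local Pareto minimum and $\tau=f(x)$, then $(\Gamma_\tau(x),\nabla\Gamma_\tau(x))\in\Sigma_0$. Otherwise (R) would give nearby feasible points at which all objectives are smaller.

Suppose that a local Pareto minimum $x_0$ is not isolated in $S^0$. The points of $S^0$ near $x_0$ are local Pareto minima with the same value. Hence $p+1$ distinct points satisfy the preceding condition with a common $\tau$. By Lemma 3.2, their tuple of jets lies in a fixed semialgebraic set of codimension at least
$$
(p+1)(n+1)-p>(p+1)n.
$$
By (T), this does not happen for generic data.

Consequently $T(S^0,x_0)=\{0\}$. Under ACQ we get $D_0^*=\{0\}$, so the convex cone $D_0$ is $\mathbb R^n$. Choose $\xi_i\in\partial_Df_i(x_0)$. The inclusion $-\sum_i\xi_i\in D_0$ gives (PM) with all $\lambda_i\ge1$. $\square$

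## 5. Counterexamples stable under perturbation

If all the outer functions are polyhedral, the cones $D_i$ are always closed. A single nonpolyhedral cone constraint makes all the bounds of Theorem 4.1 sharp.

**Theorem 5.1.** *Suppose that $\psi_1$ is sublinear and that the cone $\{\psi_1\le0\}$ is not polyhedral. For every $p\ge3$ there are $n$ and a nonempty open set of data with the following properties.*

*(a) For each $k\in\{1,2,3\}$ with $k\le p-2$, the set $E_k$ contains a nonempty manifold $W_k$ of dimension $p-2-k$. Its points are strict local Pareto minima near which $f$ is smooth.*

*(b) If $p\ge5$, then GACQ holds at every point of $W_3$.*

*In particular, the conclusion of Corollary 4.1 fails on an open set of data for every $p\ge5$.*

We first describe the geometry of the cone. Let $K=\{\psi_1\le0\}\times\{0\}^r$, $N=K^*$ and $V=\operatorname{lin}N$. Then $K=V^\perp+K'$, where $K'=K\cap V$ is pointed. Fix $c\in\operatorname{ri}N$ and put $\ell(y)=-\langle c,y\rangle$. The set
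$$
Z=\{y\in K':\ell(y)=1\}
$$
is a compact base of $K'$ and is not a polytope. Let $\chi$ be its support function on $V$. Then $N=\{\chi\le0\}$ and $\chi(\zeta+tc)=\chi(\zeta)-t$.

**Lemma 5.1.** *There are $\zeta_0,\xi_0\in V$ and $\gamma>0$ such that $\chi$ is smooth near $\zeta_0$, $\chi(\zeta_0)=0$, $\langle\xi_0,\nabla\chi(\zeta_0)\rangle=0$, and the following holds. If $\zeta$ is near $\zeta_0$, $\chi(\zeta)=0$ and $e=\nabla\chi(\zeta)$, then:*

*(a) $e\in Z$, $\langle\zeta,e\rangle=0$, and $-\langle\zeta,b\rangle\ge\gamma\|b-e\|^2$ for all $b\in Z$;*

*(b) the polar of $N+\mathbb R\zeta$ in $V$ is $\mathbb R_+e$;*

*(c) every $\xi$ in a fixed neighbourhood of $\xi_0$ with $\langle\xi,e\rangle=0$ lies in $\operatorname{cl}(N+\mathbb R\zeta)\setminus(N+\mathbb R\zeta)$.*

*Proof.* The function $\chi$ is smooth on a dense open set with finitely many components. There $\nabla\chi(\zeta)\in Z$ and $\chi(\zeta)=\langle\zeta,\nabla\chi(\zeta)\rangle$. If the Hessian vanished throughout this set, $\chi$ would be a maximum of finitely many linear functions, and $Z$ would be a polytope. Hence $\nabla^2\chi(\zeta_0)(\xi_0,\xi_0)>0$ for some $\zeta_0$ in this set and some $\xi_0$. Adding multiples of $c$ to $\zeta_0$ and $\xi_0$ preserves this inequality and gives the two normalizations.

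There is $L>0$ such that, for $\zeta$ as in the statement, all small $w$ and all $b\in Z$,
$$
\langle\zeta+w,b\rangle\le\chi(\zeta+w)\le\langle w,e\rangle+L\|w\|^2.
$$
Taking $w=\varepsilon(b-e)$ with a fixed small $\varepsilon>0$ proves (a), with $\gamma=\varepsilon-L\varepsilon^2$. The polar in (b) is $K'\cap\zeta^\perp$, which equals $\mathbb R_+e$ by (a).

A vector $\xi$ as in (c) lies in $\operatorname{cl}(N+\mathbb R\zeta)$ by (b). If it belonged to $N+\mathbb R\zeta$, then $\zeta+t\xi\in N$ for small $t>0$. This is impossible because
$$
\chi(\zeta+t\xi)=\tfrac12t^2\nabla^2\chi(\zeta)(\xi,\xi)+o(t^2)>0.\qquad\square
$$

*Proof of Theorem 5.1.*

*1. The model problem.* Let $R$ be the positive root of $\gamma R^2-R-2=0$, and fix $M\ge2+R(\|\xi_0\|+1)$. Take $\mathbb R^n=V\times\mathbb R^{p-2}$, with variables $y$ and $s=(s_3,\dots,s_p)$.

Put $(G_1,h)(y,s)=y$. For $j\ge2$, take $G_j$ constant with $\psi_j(G_j)<0$. Take each $F_i$ constant, equal to a point near which $\phi_i$ is smooth. Choose the $u_i$ so that
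$$
\begin{aligned}
f_1&=-\sum_{j=3}^ps_j-\langle\xi_0,y\rangle+s_4\,\ell(y)+M\ell(y)^2,\\
f_2&=-\sum_{j=3}^ps_j-\langle\zeta_0,y\rangle+s_3\,\ell(y)+s_5\,\ell(y)^2-\ell(y)^3,\\
f_j&=s_j\qquad(j=3,\dots,p).
\end{aligned} \tag{5}
$$
Here $s_4$ stands for the constant $0$ if $p=3$, and $s_5$ for the constant $1$ if $p\le4$.

*2. Nearby problems.* Consider any data sufficiently $C^3$-close to the model on the closed unit ball. This is an open condition. The constraints $g_j$ with $j\ge2$ remain inactive there, and $f$ remains smooth.

The map $(\Pi_V(G_1,h),f_3,\dots,f_p)$ is $C^3$-close to the identity. Use it as a coordinate system, again denoted $(y,s)$. All the properties in the theorem are invariant under this change. The constraint now reads $y\in K'$, we have $f_j=s_j$ for $j\ge3$, and $f_1,f_2$ are $C^3$-close to (5) on a fixed ball. At $(0,s)$, the constraints contribute $N\times\{0\}$ to each cone $D_i$.

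Put $\xi=-\nabla_yf_1(0,s)$ and $\zeta=-\nabla_yf_2(0,s)$. Uniformly in $b\in Z$, Taylor's formula gives
$$
\begin{aligned}
\delta_1(t,b)&:=f_1(tb,s)-f_1(0,s)=-t\langle\xi,b\rangle+t^2\alpha(b)+O(t^3),\\
\delta_2(t,b)&:=f_2(tb,s)-f_2(0,s)=-t\langle\zeta,b\rangle+t^2\beta(b)+t^3\kappa(b)+O(t^4).
\end{aligned}
$$
In the model, $\xi=\xi_0+s_4c$ and $\zeta=\zeta_0+s_3c$, while $\alpha=M$, $\beta=s_5$ and $\kappa=-1$ on $Z$. Restricting $s$ to a small fixed open ball about $0$, and taking the data close enough, we may assume that:

- $\zeta$ and $\xi$ are as close to $\zeta_0$ and $\xi_0$ as required, and $\|\xi\|\le\|\xi_0\|+1$;
- $\alpha>M-1$ and $-2<\kappa<0$ on $Z$, and $\beta$ is 1-Lipschitz on $Z$;
- $\partial f_1/\partial s_j$ and $\partial f_2/\partial s_j$ are negative at $(0,s)$ for all $j$.

With $e=\nabla\chi(\zeta)$, define
$$
\Phi_1(s)=\chi(\zeta),\qquad\Phi_2(s)=\langle\xi,e\rangle,\qquad\Phi_3(s)=\beta(e).
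$$
These functions are $C^1$-close to $-s_3$, $-s_4$ and $s_5$. Define sets of points $(0,s)$ by
$$
W_1=\{\Phi_1=0,\ \Phi_3>0\},\quad W_2=\{\Phi_1=\Phi_2=0,\ \Phi_3>0\},\quad W_3=\{\Phi_1=\Phi_2=\Phi_3=0\}.
$$
For $k\le p-2$, the implicit function theorem shows that $W_k$ is a nonempty manifold of dimension $p-2-k$.

*3. Pareto minimality.* Let $x_0=(0,s)\in W_k$ and write $\rho=\|b-e\|$. By Lemma 5.1(a), for all small $t>0$ and all $b\in Z$,
$$
\delta_2(t,b)\ge\Phi_3(s)\,t^2+t(\gamma\rho^2-t\rho-2t^2).
$$
If $\Phi_3(s)>0$, this is positive for small $t$, because $\gamma\rho^2-t\rho\ge-t^2/(4\gamma)$. If $x_0\in W_3$, then $\delta_2(t,b)\le0$ forces $\rho\le Rt$. In that case $\langle\xi,e\rangle=0$ gives
$$
\delta_1(t,b)\ge-t\|\xi\|\rho+(M-1)t^2\ge t^2>0.
$$
So $\max\{\delta_1,\delta_2\}>0$ in all cases.

Now let $(y,s')$ be a feasible point near $x_0$ with $f(y,s')\le f(x_0)$. Then $s'\le s$, so
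$$
f_i(y,s)\le f_i(y,s')\le f_i(0,s)\qquad(i=1,2).
$$
By the preceding paragraph, $y=0$. Since $f_2$ is strictly decreasing in each $s_j$, also $s'=s$. Thus $x_0$ is a strict local Pareto minimum.

*4. Failure of closedness and of (PM).* At $x_0\in W_k$ we have $\zeta\in N$ and $\nabla f_2=(-\zeta,-w)$ with all $w_j>0$. The relation
$$
\nabla f_2+\sum_{j\ge3}w_j\nabla f_j+(\zeta,0)=0
$$
shows that $D_1$ contains the line spanned by each of its terms. Hence
$$
D_1=(N+\mathbb R\zeta)\times\mathbb R^{p-2}.
$$
Lemma 5.1(c), applied to $\xi_0+\langle\xi_0,e\rangle c$, shows that $D_1$ is not closed. So $W_1\subset E_1$.

If $k\ge2$, the same lemma applied to $\xi$ gives $-\nabla f_1\notin D_1$, so (PM) fails. Moreover, $C(S^1)=\mathbb R_+(e,0)$, and every $\nabla f_i$ is orthogonal to $(e,0)$. Thus $C(S^0)=C(S^1)$ and (KT) holds. Hence $W_2,W_3\subset E_2$.

*5. The qualification.* Let $x_0\in W_3$. Then $\delta_2(t,e)=\kappa(e)t^3+O(t^4)<0$ for small $t>0$. So $(te,s)\in S^1$, and $T(S^1,x_0)=C(S^1)$.

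Let $i\ge2$, and suppose that $\sum_j\lambda_j\nabla f_j+(\zeta',0)=0$ with $\lambda\ge0$, $\lambda_i=0$ and $\zeta'\in N$. Since $-\nabla f_1\notin D_1$, we have $\lambda_1=0$. The $s$-components then give $\lambda_j=\lambda_2w_j$ for $j\ge3$. As $\lambda_i=0$, it follows that $\lambda=0$ and $\zeta'=0$. By (R), $T(S^i,x_0)=C(S^i)$.

Therefore GACQ, and with it GGCQ, holds at $x_0$. Thus $W_3\subset E_3$. $\square$

**Example 5.1.** The constraint of [6, Ex. 4.2] is
$$
g=y+z+\sqrt{x^2+y^2+z^2}\le0.
$$
With $c=(0,1,1)$, the base $Z$ is a disc of radius $1/\sqrt2$. One may take $\zeta_0=(0,1,0)$, $\xi_0=(-1,0,0)$, $\gamma=1/3$ and $M=11$. Writing $\ell=-(y+z)$, problem (5) becomes the following problem in $\mathbb R^6$:
$$
\begin{aligned}
f_1&=x+s_4\ell+11\ell^2-s_3-s_4-s_5,\\
f_2&=-y+s_3\ell+s_5\ell^2-\ell^3-s_3-s_4-s_5,\\
(f_3,f_4,f_5)&=(s_3,s_4,s_5).
\end{aligned}
$$
The origin is a strict local Pareto minimum that satisfies GACQ and has no positive multipliers. Such a point persists under every sufficiently $C^3$-small smooth perturbation of the five objectives and of the three arguments of $g$.

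**Remark 5.1.** For $p=3$ and $p=4$, Theorem 5.1 shows that nonclosed cones can persist at Pareto minima. Corollary 4.1 therefore cannot be obtained by verifying the closedness hypothesis of [6] generically. The sharpness assertion concerns a suitable number of variables and objectives that need not be convex. It makes no claim for a prescribed $n$, or under the quasiconvexity assumptions of [15].
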